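# Exact-Score Probability Flow Retrieves Images by Majority Vote: Limits on Changes of Lead

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a diffusion model that has memorized its training set decide which image to return? With the exact score of $N$ distinct, equally weighted images, the endpoint estimate of the probability flow ODE is a softmax average of those images. Wang and Vastola proposed reading generation as a retrieval process in which this softmax narrows to a single winner. We determine how orderly that process has to be. In every dimension, and with no assumption on the geometry of the images, we prove the following: (i) an image whose weight ever exceeds $1/2$ is the image returned; (ii) for a Gaussian seed, the nearest image changes at most $(N-1)(N-2)/(2N)$ times on average, and this number is exactly the supremum over training sets; and (iii) for a Gaussian seed, the weights travel an average total variation distance of at most $2\log N$, which is optimal up to a constant factor. We then construct training sets which show that the threshold in (i) cannot be lowered, and that (ii) and (iii) fail badly for individual seeds. For any $\theta<1/2$, two images can exchange the lead $2^{\Omega(N)}$ times, with the leader holding weight above $\theta$ on every turn. In dimension at least $N$, this can be arranged for any prescribed nonzero seed. The construction stores a ReLU network in the training set and makes the sequence of leaders follow its output.

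## 1 Introduction

Picture the count on an election night. The candidates start level, a front-runner appears, the lead may change hands, and at some point the race can safely be called. A diffusion model with the exact score of a finite training set holds a similar contest. Every training image carries a weight, the weights start out equal, and by the end one image has all of it. How often can the lead change? And how large must a lead be before we can call the race?

Wang and Vastola [1] solved the probability flow ODE for Gaussian data, and found that each principal component of the endpoint estimate moves steadily to its final value. For a finite training set they wrote the endpoint estimate as a softmax average, and interpreted generation as a retrieval process that closes in on the nearest images (see also [2]). That account is qualitative, and it leaves open whether retrieval is as steady as the Gaussian solution.

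Later work has mostly described how the process ends. Wan et al. [3] show that slightly shrunken Voronoi cells become absorbing once the noise falls below a level that depends on the separation of the data. Baptista et al. [4] also describe the small-noise limit through the Voronoi tessellation. Biroli et al. [5] locate a collapse time for high-dimensional random data, and Li and Chen [6] bound the critical windows of the stochastic sampler. More recent papers study the dynamics between two modes of a mixture [7] and the iterates of the exact denoiser at a fixed noise level [8]. To our knowledge, no earlier result gives a point of no return that is independent of both the data and the noise level, or counts the changes of lead that precede it.

We do both. A strict majority of the weight turns out to be irreversible, for every seed. Before a majority forms, we find the exact worst-case value of the expected number of lead changes, and the worst-case order of the expected amount of weight that changes hands. Our main construction then marks the limit of the retrieval picture. Just below one half, the leader can follow any script that a small network can compute, including one with exponentially many reversals.

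## 2 Exact-score diffusion basics

**Probability flow.** Let $y_1,\dots,y_N\in\mathbb R^D$ be distinct training images of equal probability, with $N\ge2$. The forward process has $p(x_t\mid x_0)=\mathcal N(\alpha_tx_0,\sigma_t^2I)$, and we sample with the probability flow ODE [9]. To remove the schedule, put $\rho=\alpha_t/\sigma_t$ and $v_\rho=x_t/\sigma_t$. Generation runs from pure noise at $\rho=0$ to $\rho=\infty$, and the ODE becomes

$$
\frac{dv}{d\rho}=\hat x_0=\sum_iw_iy_i,\qquad
w_i(v,\rho)=\frac{e^{-|v-\rho y_i|^2/2}}{\sum_je^{-|v-\rho y_j|^2/2}},\qquad v_0=z. \tag{1}
$$

Here $z$ is the *seed*, and $\hat x_0$ and $w_i$ are the endpoint estimate and softmax weights of [1]. The vector field is smooth and bounded, so solutions exist for all $\rho$ and the flow maps are diffeomorphisms. We write $w_i(\rho)$ for a weight along a trajectory.

**Marginals.** Let $\gamma$ be the standard Gaussian density. The mixture

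$$
p_\rho(v)=\frac1N\sum_i\gamma(v-\rho y_i) \tag{2}
$$

satisfies $\partial_\rho p+\nabla\cdot(p\,\hat x_0)=0$. It is therefore the density of $v_\rho$ when $z\sim\mathcal N(0,I)$. Expectations along trajectories refer to this choice of seed.

**Retrieval.** We call $q_\rho=v_\rho/\rho=x_t/\alpha_t$ the *query*. The *leader* is the image of largest weight, which is also the training image nearest to the query. The image $y_i$ is *retrieved* if $q_\rho\to y_i$.

## 3 Basic questions about retrieval

**How should we count changes of mind?** Let $S$ be the supremum of all $k$ for which there are times $0<\rho_0<\dots<\rho_k$, each with a unique leader, such that consecutive leaders differ. This is the number of *lead changes*.

**How much weight is at stake?** A lead change between two images of tiny weight says little about the endpoint estimate. We therefore also track, for $0\le\theta<1$,

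$$
W_\theta=\sum_i\int_0^\infty\Big(-\frac{dw_i}{d\rho}\Big)_+\mathbf 1\{w_i>\theta\}\,d\rho .
$$

This is the total weight withdrawn from images while they hold more than $\theta$. Since the weights sum to one, $W_0$ is the length of the path $w(\rho)$ in total variation distance.

**What would the stochastic sampler suggest?** The reverse SDE draws from the posterior, so an image of weight $w$ goes on to lose with probability $1-w$. No lead is ever safe. The ODE has the same marginals, and one might expect the same conclusion. We will see that it is false.

## 4 Theoretical analysis of retrieval trajectories

### 4.1 A closed equation for the weights

The state can be eliminated from Eq. 1 (Appendix A). Along every trajectory,

$$
\rho\,\frac{d\log w_i}{d\rho}
=\sum_jw_j\log\frac{w_i}{w_j}
+\frac{\rho^2}{2}\Big(\sum_jw_j|y_j-\hat x_0|^2-|y_i-\hat x_0|^2\Big). \tag{3}
$$

This has the form of a replicator equation [10], and its two terms are easy to interpret. The first rewards images that already have a large weight. The second rewards images that are closer than average to the current endpoint estimate. The first term is nonnegative for the leader, so a leader can lose weight only by being far from the consensus.

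### 4.2 Three limits on indecision

**The point of no return.** An image with most of the weight pulls the endpoint estimate so close to itself that the second term of Eq. 3 is also nonnegative.

> **Theorem 1 (a majority is final).** For any training set and any seed, suppose that $w_i(\rho_0)>1/2$. Then
> $$\frac1\rho\log\frac{w_i(\rho)}{1-w_i(\rho)}$$
> is nondecreasing for $\rho\ge\rho_0$. In particular, $w_i$ increases to $1$ and $y_i$ is retrieved.

The proof is in Appendix A. Unlike the absorption result of [3], the criterion does not involve the noise level or the separation of the images. It does need equal prior probabilities: with priors $0.9$ and $0.1$, the first image starts with a majority and loses one time in ten.

**The number of lead changes.** For a random seed, the worst case can be computed exactly (Appendix B).

> **Theorem 2 (lead changes).** For all $N\ge2$ and $D\ge1$,
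> $$\sup_{y_1,\dots,y_N\in\mathbb R^D}\mathbb E\,S=\frac{(N-1)(N-2)}{2N}.$$

The reason is that the probability current of the ODE is an average of the currents of straight rays, one family for each training image. Curved trajectories therefore cross a fixed surface no more often, on average, than these rays do. A line, in turn, visits each Voronoi cell at most once. The averaging step is a relative of the argument that rectification does not increase convex transport costs [11].

The supremum is approached by images on a line with geometrically growing gaps. Extreme spacing matters only for the constant, since every collinear training set has $\mathbb E\,S\ge(N-2)/4$.

**The weight that changes hands.** Although the lead can change about $N/2$ times, far less weight moves (Appendix C). Below, $1/0=\infty$.

> **Theorem 3 (movement of weight).** Let $0\le\theta<1$ and $M=\min\{N,1/\theta\}$. For every training set,
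> $$\mathbb E\,W_\theta\le2\log M .$$
> In every dimension, the supremum of $\mathbb E\,W_\theta$ over training sets of at most $N$ images is at least $\frac12\lfloor\log_2M\rfloor-1$.

### 4.3 Beyond random seeds: programming the leader

Could a smaller lead, say 49%, be final? If not, could it at least be lost only a few times? We show that such a lead can be handed back and forth according to an arbitrary program.

A *network* with $n\ge1$ units and $K\ge2$ outputs takes an input $h_0=s\in[0,1]$ and computes

$$
h_k=\max\{A_k^+(h_0,\dots,h_{k-1}),\,A_k^-(h_0,\dots,h_{k-1})\},\qquad k=1,\dots,n,
$$

where $A_k^+\ne A_k^-$ are affine. Its outputs are distinct affine functions $B_1,\dots,B_K$ of $(h_0,\dots,h_n)$. It *assigns label $c$* to $s$ if $B_c$ is the unique largest output there. Taking $A_k^-=0$ gives ReLU networks of any depth.

> **Theorem 4 (below one half, the leader is programmable).** Suppose that a network assigns labels $c_0,\dots,c_L$ to inputs $s_0<\dots<s_L$. Let $1/3<\theta<1/2$, let $D\ge n+4$, and let $z\in\mathbb R^D$ be any nonzero seed. Then there are a training set of $2(2n+K+1)$ unit vectors and times $0<\rho_0<\dots<\rho_L$ such that the trajectory from $z$ satisfies
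> $$w_{c_l}(\rho_l)>\theta,\qquad w_j(\rho_l)<\tfrac13\quad\text{for all }j\ne c_l,\qquad l=0,\dots,L.$$
> If the seed may be chosen along with the training set, $2n+K+1$ unit vectors suffice.

The construction is in Appendix D. Near one pole of the sphere we place $K$ *display* images, and near the opposite pole we place $2n+1$ *control* images. The trajectory is balanced between the poles, so each group holds about half of the weight. Ties among the control images enforce the equations of the network, and its output decides which display image holds the other half.

Now take $h_k=|2h_{k-1}-1|$, with outputs $\pm(h_n-\frac12)$. At the inputs $s_l=l2^{-n}$, the value of $h_n$ alternates between $1$ and $0$.

> **Corollary 5 (exponentially many reversals).** Let $n\ge1$, $D\ge n+4$ and $1/3<\theta<1/2$. For every nonzero seed there is a training set of $N=4n+6$ unit vectors on which two images exchange the lead at least $2^n$ times, each holding weight above $\theta$ on its turn. Thus $S\ge2^n$ and $W_0\ge(\theta-\frac13)2^n$. If the seed may be chosen, $N=2n+3$ suffices.

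The iterated tent map is borrowed from Telgarsky's depth separation [12]. Coupling coordinates at geometrically decreasing scales goes back to Klee and Minty [13], and Mairal and Yu [14] give a related exponential example for the Lasso path.

The inequalities in Theorem 4 are strict, so they persist on an open set of seeds. That set is necessarily small: by Theorem 2, $\mathbb P(S\ge2^n)\le N2^{-n-1}$. The example is also extreme in other respects. The display images are very close together, and the reversals occupy a narrow range of noise levels.

**Summary.** Above weight one half, the lead never changes. Below it, the lead can change exponentially often for a particular seed. For a random seed it changes fewer than $N/2$ times on average, and only $O(\log N)$ weight moves.

## 5 Applications: stopping early, bounding the search

### 5.1 Skipping the end of the trajectory

Wang and Vastola use the Gaussian solution to skip, approximately, the start of sampling. For the exact score, Theorem 1 lets us skip the end with no error: stop as soon as a weight exceeds $1/2$, and return that image. A conservative threshold such as $0.95$, used to mark collapse in an illustration in [15], is not needed to identify the outcome.

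Let $\rho_*=\inf\{\rho:\max_iw_i(\rho)>1/2\}$. Let $Y$ be a uniformly chosen training image and $Z$ an independent standard Gaussian. Because a majority persists, Eq. 2 gives

$$
\mathbb P(\rho_*<\rho)=\mathbb P\big(\max_iw_i(\rho Y+Z,\rho)>\tfrac12\big). \tag{4}
$$

The law of this stopping time can thus be computed without integrating the ODE. The right side tends to $1$ as $\rho\to\infty$, so almost every seed produces a majority.

We can also view the ODE as a decoder, by starting it at a noisy training image $\rho Y+Z$. Given that state, it returns $Y$ with probability at least

$$w_{\max}\mathbf 1\{w_{\max}>1/2\}\ge2w_{\max}-1 .$$

The best possible decoder has error $\mathbb E(1-w_{\max})$. So, at every noise level, the error of the ODE is at most twice the optimum.

### 5.2 How many images are seriously considered?

Almost surely, an image that reaches weight $\theta$ and is not retrieved contributes at least $\theta/2$ to $W_{\theta/2}$. For $0<\theta<1$, Theorem 3 then gives

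$$
\mathbb E\,\#\{i:w_i(\rho)\ge\theta\text{ for some }\rho\}\le1+\frac4\theta\log\frac2\theta ,
$$

whatever the size and dimension of the training set. This is optimal up to the logarithm and a constant, because for $N<1/\theta$ every image starts above $\theta$.

Similarly, if the training set has diameter $\Delta$, then $|d\hat x_0/d\rho|\le\Delta\sum_i(-dw_i/d\rho)_+$. The whole path of the endpoint estimate therefore has expected length at most $2\Delta\log N$.

## 6 Discussion

How literally can we take the view of diffusion as retrieval? Once a majority forms, the steady narrowing described in [1] holds for every seed. Before that point it holds only in an averaged sense, and Theorem 4 shows that no smaller weight threshold restores it.

Our construction works at low softmax temperature, where the flow in the noising direction slides along Voronoi boundaries, as in the flow complex of Giesen and John [16]. Most sampling trajectories stay far from such a delicate path. The contrast between Theorem 2 and Corollary 5 resembles the gap between the average and worst cases of the simplex method.

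All of our results concern the exact score in continuous time. Trained networks depart from that score at low noise [1, 2], and we make no claim about them or about samplers with large steps. Two mathematical questions also remain. We do not know the best constant in Theorem 3. Nor do we have an upper bound on $S$, in terms of $N$ alone, that holds for every seed, so the worst case may be even larger than Corollary 5 shows.

## Appendix A. Derivation of the weight equation and the majority rule

Throughout the appendices we write $m$ for $\hat x_0$.

### A.1 The weight equation

Put $a_i=-|v-\rho y_i|^2/2$, $\xi_i=\rho(y_i-m)$ and $\zeta=v-\rho m$. Then $v-\rho y_i=\zeta-\xi_i$, and Eq. 1 gives $\rho\frac{d}{d\rho}(v-\rho y_i)=-\xi_i$. Hence

$$
\rho\frac{da_i}{d\rho}=\langle\zeta-\xi_i,\xi_i\rangle=a_i+\frac{|\zeta|^2}{2}-\frac{|\xi_i|^2}{2}.
$$

Since $\log w_i=a_i-\log\sum_je^{a_j}$, we obtain $\rho\,d\log w_i/d\rho$ by subtracting the $w$-average of the right side. Using $a_i-a_j=\log(w_i/w_j)$ gives Eq. 3.

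### A.2 Proof of Theorem 1

Write $w=w_i$, and consider a time at which $w>1/2$. Since $\sum_jw_j\xi_j=0$, Cauchy–Schwarz gives

$$w^2|\xi_i|^2\le(1-w)\sum_{j\ne i}w_j|\xi_j|^2 .$$

It follows that

$$
\sum_jw_j|\xi_j|^2\ge\Big(w+\frac{w^2}{1-w}\Big)|\xi_i|^2=\frac{w}{1-w}|\xi_i|^2\ge|\xi_i|^2 ,
$$

so the second term of Eq. 3 is nonnegative.

Let $\lambda=\log\frac{w}{1-w}$. Every other weight is at most $1-w$, so the first term of Eq. 3 is at least $(1-w)\lambda$. Because $\lambda'=(\log w)'/(1-w)$, we have shown that

$$\rho\lambda'\ge\lambda\qquad\text{whenever }\lambda>0 .$$

The weights equal $1/N$ at $\rho=0$, so $\rho_0>0$. From $\rho_0$ onward, $\lambda$ stays positive and $\lambda/\rho$ is nondecreasing. Thus $w\uparrow1$ and $m\to y_i$. Finally, $q_\rho=\rho^{-1}\big(z+\int_0^\rho m\big)\to y_i$. ∎

## Appendix B. Derivation of the expected number of lead changes

### B.1 A crossing formula

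The query moves with velocity $b=(m-q)/\rho$. Its density is $\tilde p_\rho(q)=\frac1N\sum_k\gamma_\rho(q-y_k)$, where $\gamma_\rho(x)=\rho^D\gamma(\rho x)$. Its current is therefore

$$
\tilde p_\rho b=\frac1N\sum_kJ_k,\qquad J_k(q,\rho)=\gamma_\rho(q-y_k)\frac{y_k-q}{\rho}. \tag{5}
$$

Here $J_k$ is the current of the one-image training set $\{y_k\}$, whose queries follow the rays $y_k+z/\rho$.

Let $F$ be a relatively open subset of a hyperplane with unit normal $\nu$. We claim that

$$
\mathbb E\,\#\{\rho>0:q_\rho\in F\}=\int_0^\infty\!\!\int_F|\langle\tilde p_\rho b,\nu\rangle|\,dA\,d\rho, \tag{6}
$$

where $dA$ is counting measure if $D=1$.

We use the area formula [17]: for a smooth map $Z$ from an open subset of $\mathbb R^D$ to $\mathbb R^D$,

$$\int\gamma(z)\,\#Z^{-1}(z)\,dz=\int\gamma(Z)\,|\det DZ| .$$

Let $Z(q,\rho)$ be the seed whose query is $q$ at time $\rho$. It is constant along trajectories, so $\partial_\rho Z=-(D_qZ)b$. The restriction of $Z$ to $F\times(0,\infty)$ thus has Jacobian $|\det D_qZ|\,|\langle b,\nu\rangle|$. Since $\gamma(Z)|\det D_qZ|=\tilde p_\rho(q)$, Eq. 6 follows. The same formula holds for each family of rays, with current $J_k$.

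### B.2 The upper bound

Let $F_{ij}$ be the set of points whose nearest images are exactly $y_i$ and $y_j$. It is a relatively open subset of their bisector.

Three distinct points on a sphere are not collinear. The points with three or more nearest images therefore lie in finitely many affine subspaces of codimension two. The image under $Z$ of such a subspace times $(0,\infty)$ is a null set. Almost every trajectory avoids these subspaces, and so does almost every ray.

Between two times with different unique leaders there must be a tie for the lead. Hence, almost surely,

$$S\le\sum_{i<j}\#\{\rho:q_\rho\in F_{ij}\}.$$

On $F_{ij}$, reflection in the bisector shows that $\langle J_i+J_j,\nu\rangle=0$. Eqs. 5 and 6 and the triangle inequality now give

$$
\mathbb E\,S\le\frac1N\sum_{i<j}\ \sum_{k\ne i,j}\int_0^\infty\!\!\int_{F_{ij}}|\langle J_k,\nu\rangle|\,dA\,d\rho
=\frac1N\sum_k\mathbb E\,[C_k(z)-O_k(z)].
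$$

Here $C_k(z)$ counts the points of the ray $\{y_k+tz:t>0\}$ that lie in any $F_{ij}$. The quantity $O_k(z)$ counts those for which $k\in\{i,j\}$.

For almost every $z$, the numbers $\langle z,y_j\rangle$ are distinct. Along the full line $y_k+tz$, the nearest image then maximizes one of $N$ affine functions of $t$ with distinct slopes. Their upper envelope has at most $N-1$ breakpoints, so $C_k(z)+C_k(-z)\le N-1$. By symmetry, $\mathbb E\,C_k\le(N-1)/2$.

The ray leaves the Voronoi cell of $y_k$ exactly once, unless $k$ maximizes $\langle z,y_k\rangle$, in which case it never leaves. So $\sum_kO_k=N-1$ almost surely, and

$$
\mathbb E\,S\le\frac{N-1}{2}-\frac{N-1}{N}=\frac{(N-1)(N-2)}{2N}.
$$

### B.3 The matching example

Place the images on the first coordinate axis, at positions $y_1<\dots<y_N$. The other coordinates do not affect the weights, so we may take $D=1$. Let $P_\rho$ be the distribution function of $q_\rho$. With $\Phi$ the standard normal distribution function,

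$$P_\rho(x)=\frac1N\sum_j\Phi(\rho(x-y_j)).$$

A one-dimensional flow preserves order, so $P_\rho(q_\rho)$ is constant in $\rho$ and uniform on $(0,1)$. Let $\mu_k=(y_k+y_{k+1})/2$. The query lies on opposite sides of $\mu_k$ at times $\rho$ and $\rho'$ with probability $|P_\rho(\mu_k)-P_{\rho'}(\mu_k)|$. A continuous query passes through every intermediate cell. For any monotone sequence of times $\rho_l$, we conclude that

$$
\mathbb E\,S\ge\sum_{k=1}^{N-1}\sum_l|P_{\rho_l}(\mu_k)-P_{\rho_{l+1}}(\mu_k)|. \tag{7}
$$

Two times tending to $\infty$ and $0$ give $\mathbb E\,S\ge\sum_k|k/N-1/2|\ge(N-2)/4$ for every collinear training set.

Now take $y_k=R^k$ and $\rho_l=R^{-l-1/2}$ for $l=1,\dots,N$. As $R\to\infty$,

$$
P_{\rho_l}(\mu_k)\longrightarrow\begin{cases}k/N,&l\le k,\\ l/(2N),&l\ge k+1.\end{cases}
$$

In the first case, every image is far from $\mu_k$ on the scale $1/\rho_l$. In the second, the images $j\le l$ each contribute $\Phi(0)/N$ and the others contribute zero.

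For each $k$, the inner sum in Eq. 7 therefore tends to

$$\Big(\frac kN-\frac{k+1}{2N}\Big)+\Big(\frac12-\frac{k+1}{2N}\Big)=\frac{N-2}{2N}.$$

Summing over $k$ completes the proof of Theorem 2. ∎

## Appendix C. Derivation of the bound on the movement of weight

### C.1 Coordinates attached to one image

Use the time $\tau=\log\rho$, and put $\delta_{ij}=\rho(y_j-y_i)$. For a fixed $i$, let $g=v-\rho y_i$ and define

$$
\ell_i(g,\tau)=\sum_j\exp\big(\langle g,\delta_{ij}\rangle-\tfrac12|\delta_{ij}|^2\big)=\frac1{w_i}.
$$

Direct differentiation, together with Eqs. 1 and 2, gives

$$
\partial_\tau\ell_i=-(\Delta-g\cdot\nabla)\ell_i,\qquad
\frac{dg}{d\tau}=\nabla\log\ell_i,\qquad
g\text{ has density }\frac{\ell_i\gamma}{N},
$$

where $\Delta$ is the Laplacian in $g$. Along the flow, then,

$$-\frac{dw_i}{d\tau}=\frac{\partial_\tau\ell_i}{\ell_i^2}+\frac{|\nabla\ell_i|^2}{\ell_i^3}.$$

Write $\mathbb E_\gamma$ for integration of $g$ against $\gamma$. We obtain $\mathbb E\,W_\theta\le\mathrm I+\mathrm{II}$, where

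$$
\mathrm I=\frac1N\sum_i\int\mathbb E_\gamma\Big[\mathbf 1\{w_i>\theta\}\frac{|\nabla\ell_i|^2}{\ell_i^2}\Big]d\tau,\qquad
\mathrm{II}=\frac1N\sum_i\int\mathbb E_\gamma\Big[\mathbf 1\{w_i>\theta\}\frac{(\partial_\tau\ell_i)_+}{\ell_i}\Big]d\tau .
$$

We show that each term is at most $\log M$.

**The first term.** For $r\ge1$, let $\Psi(r)=\int_1^r(1/s-\theta)_+\,ds$. Its derivative is Lipschitz, and $\ell_i\ge1$ is a finite sum of exponentials. Gaussian integration by parts therefore applies, and gives

$$
\frac d{d\tau}\mathbb E_\gamma\Psi(\ell_i)=-\mathbb E_\gamma\Big[\mathbf 1\{w_i>\theta\}\frac{|\nabla\ell_i|^2}{\ell_i^2}\Big].
$$

We have $0\le\Psi(r)\le\log\min\{r,1/\theta\}$ and $\mathbb E_\gamma\ell_i=N$. By Jensen's inequality, $\mathbb E_\gamma\Psi(\ell_i)$ stays in $[0,\log M]$. Integrating in $\tau$ gives $\mathrm I\le\log M$.

**The second term.** Differentiating $\ell_i$ term by term gives

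$$
\gamma(g)(\partial_\tau\ell_i)_+\le\sum_j\gamma(g-\delta_{ij})\,\langle g-\delta_{ij},\delta_{ij}\rangle_+ .
$$

In the $j$th term, substitute $g=\zeta+\delta_{ij}$. The state is then $v=\rho y_j+\zeta$, with $\zeta$ standard Gaussian. Exchanging the two sums,

$$
\mathrm{II}\le\frac1N\sum_j\mathbb E_\zeta\int\sum_iw_i\,\mathbf 1\{w_i>\theta\}\,\langle\zeta,\delta_{ij}\rangle_+\,d\tau, \tag{8}
$$

where the weights are now evaluated along the ray $\rho y_j+\zeta$.

Fix $j$ and $\zeta$. Only the indices in $\mathcal I=\{i:\langle\zeta,y_j-y_i\rangle>0\}$ contribute, and this set does not depend on $\tau$. For $i\in\mathcal I$, let

$$r_i=\frac{w_i}{w_j}=\exp\big(-\langle\zeta,\delta_{ij}\rangle-\tfrac12|\delta_{ij}|^2\big)<1 .$$

Then

$$-\partial_\tau r_i=r_i\big(\langle\zeta,\delta_{ij}\rangle+|\delta_{ij}|^2\big)\ge r_i\langle\zeta,\delta_{ij}\rangle .$$

Thus $\Lambda=1+\sum_{i\in\mathcal I}r_i$ is nonincreasing and takes values in $[1,N]$. Moreover $w_i\le r_i/\Lambda\le1/\Lambda$, so $w_i>\theta$ forces $\Lambda<1/\theta$. The integral over $\tau$ in Eq. 8 is therefore at most

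$$
\int\mathbf 1\{\Lambda<1/\theta\}\frac{-\partial_\tau\Lambda}{\Lambda}\,d\tau\le\log M .
$$

This proves the upper bound.

### C.2 The matching example

Let $d=\lfloor\log_2M\rfloor$; the claim is trivial if $d=0$. Place $2^d$ images on a line, at the positions $\sum_{k=1}^db_kR^k$ with $b\in\{0,1\}^d$. Set $\rho_k=R^{-k-1/2}$ for $k=0,\dots,d$, and let $R\to\infty$.

If two images share all digits above $k$, their distance times $\rho_k$ tends to $0$. Otherwise it tends to $\infty$. By Eq. 2, the sorted weights at time $\rho_k$ converge in probability to $2^k$ entries equal to $2^{-k}$, followed by zeros.

So, with probability tending to one, at least $2^{k-1}$ weights fall from $2^{-k}-o(1)$ to $o(1)$ between $\rho_k$ and $\rho_{k-1}$. Since $2^d\theta\le1$,

$$
\liminf_{R\to\infty}\mathbb E\,W_\theta\ge\sum_{k=1}^d2^{k-1}(2^{-k}-\theta)\ge\frac d2-1 .
$$

This completes the proof of Theorem 3. ∎

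## Appendix D. Derivation of programmable retrieval

We first build a piecewise linear path that evaluates the network. We then choose a training set whose exact flow follows this path, using the standard monotonicity and energy estimates for convex gradient flows (see [18]; all steps are given here). In this appendix, $t$ is an auxiliary clock that runs in the noising direction.

### D.1 A path that evaluates the network

For $u=(u_0,\dots,u_n)$ and a small $\varepsilon>0$, let

$$H_0=u_0,\qquad H_k=\varepsilon^{-k}(u_0-u_k)\quad(1\le k\le n).$$

This is an invertible linear change of coordinates. Define $2n+K+1$ affine functions of $u$:

- one *control* function of level $0$, namely $u_0$;
- two control functions of each level $k=1,\dots,n$, namely $u_k+\varepsilon^kA_k^\pm(H_0,\dots,H_{k-1})$;
- $K$ *display* functions, namely $\varepsilon^{n+1}B_c(H_0,\dots,H_n)$.

A control function of level $k$ has gradient $e_k+O(\varepsilon)$. A display function has gradient $O(\varepsilon)$.

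Consider the curve

$$\Gamma(s)=\big(s,\ s-\varepsilon h_1(s),\ \dots,\ s-\varepsilon^nh_n(s)\big).$$

On this curve $H_k=h_k(s)$, so the largest control function of every level equals $s$.

Cut $[0,1]$ into finitely many intervals, independently of $\varepsilon$, so that on each one $\Gamma$ is affine and we can fix a maximizer for each level and a maximizer among the display functions. On one such interval, call the gradients of these maximizers $g^{(0)},\dots,g^{(n)}$ and $g^{*}$. Consider the following linear system for $\lambda_0,\dots,\lambda_n,\kappa$:

$$
\sum_k\lambda_k=\frac12,\qquad\langle g^{(k)},G\rangle=\kappa\quad(0\le k\le n),\qquad\text{where }G=\sum_k\lambda_kg^{(k)}+\frac12g^{*}.
$$

In the limit $\varepsilon\to0$ the system is invertible, with solution $\lambda_k=\kappa=1/(2n+2)\le1/4$. We can therefore fix $\varepsilon$ so small that, on every interval:

- the vectors $g^{(k)}$ are linearly independent;
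- all $\lambda_k$ and $\kappa$ are positive;
- every coordinate of $G$ is at most $0.26$.

We also require each of the $2n+K+1$ gradients to be within $0.01$ of its limit, which is $e_k$ or $0$.

The chosen control functions all equal $s$ along the interval, so $\langle g^{(k)},\Gamma'\rangle=1$ for every $k$. By linear independence, $G=\kappa\Gamma'$.

Traverse $\Gamma$ from $s=1$ to $s=0$ with $ds/dt=-\kappa$, and call the resulting path $u^*(t)$, $0\le t\le T$. List all the affine functions as $f_j(u)=\langle g_j,u\rangle+b_j$, with the display functions first. Away from finitely many times,

$$
\frac{du^*}{dt}=-G(t)=-\sum_jw_j^*(t)\,g_j .
$$

Here $w^*$ is a piecewise constant probability vector. It gives weight $1/2$ to a largest display function and spreads the rest over largest control functions.

### D.2 The training set

Let $\chi_j=1$ for display functions and $\chi_j=-1$ for control functions. Let $\varphi(t)$ be the average of the two group maxima at $u^*(t)$. Let $a(t)$ be half of the control maximum minus half of the display maximum. Both are continuous and piecewise linear, and

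$$
\chi_ja+f_j(u^*)\le\varphi,\quad\text{with equality when }w_j^*>0.
$$

On each piece $\varphi=\sum_jw_j^*f_j(u^*)$, so $\varphi'=-|G|^2$.

Add one large constant to all the $f_j$, so that $b_j>0$ and $\chi_ja+f_j(u^*)\ge1$ throughout. This shifts $\varphi$ and preserves the relations above.

For a small $\eta>0$, define the following vectors in $\mathbb R\times\mathbb R^{n+1}\times\mathbb R$:

$$
y_j=\Big(\chi_j\sqrt{1-\eta^2|g_j|^2-\eta^4b_j^2},\ \ \eta g_j,\ \ \eta^2b_j\Big),\qquad
U^*(t)=\big(\eta^2a(t),\ \eta u^*(t),\ 1\big).
$$

The training set consists of the unit vectors $y_j$ and their *mirror images* $-y_j$. These are distinct. Indeed, the $f_j$ within each group are distinct, the first coordinate separates the groups, and the last coordinate separates the mirror images from the rest.

From now on, $O(\cdot)$ refers to $\eta\to0$, uniformly in $t$, with all earlier choices fixed. Let $m^*=\sum_jw_j^*y_j$. Since $\sum_jw_j^*\chi_j=0$,

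$$
m^*=\big(O(\eta^2),\ \eta G,\ O(\eta^2)\big),\qquad\frac{dU^*}{dt}=-m^*+O(\eta^2). \tag{9}
$$

Define the *gaps* $d_{\pm y_j}=\varphi\mp(\chi_ja+f_j(u^*))$. They are nonnegative and independent of $\eta$. They vanish on the support of $w^*$, and they are at least $2$ for mirror images. Every training image $y$ satisfies

$$
\langle U^*,y\rangle=\eta^2(\varphi-d_y)+O(\eta^4). \tag{10}
$$

### D.3 The exact flow follows the path

Let $r=|z|/2$, and substitute $\rho=R-rt$ and $v_\rho=rU(t)$ in Eq. 1. Since the images have equal norm, the ODE reads

$$
\frac{dU}{dt}=-m,\qquad m=\sum_yw_y\,y,\qquad w_y\propto e^{\beta(t)\langle U,y\rangle},\qquad\beta(t)=r(R-rt).
$$

Choose $R$ so that $\beta(T)\ge\eta^{-4}$, and take the solution with $U(0)=U^*(0)$.

Let $F_\beta(U)=\beta^{-1}\log\sum_ye^{\beta\langle U,y\rangle}$, so that $\nabla F_\beta=m$. Write $\mathcal H(w)\in[0,\log N]$ for the entropy of the weights. Then

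$$
\max_y\langle U,y\rangle\le F_\beta(U)=\langle U,m\rangle+\frac{\mathcal H(w)}{\beta}. \tag{11}
$$

**Positions.** Eq. 11 gives $\langle U,m-m^*\rangle\ge-O(\eta^4)$. Eq. 10 gives

$$\langle U^*,m^*-m\rangle=\eta^2\sum_yw_yd_y+O(\eta^4).$$

Combining these with Eq. 9,

$$
\frac12\frac d{dt}|U-U^*|^2+\eta^2\sum_yw_yd_y\le O(\eta^4)+O(\eta^2)|U-U^*|\le O(\eta^4)+|U-U^*|^2 .
$$

Grönwall's inequality, followed by integration over $[0,T]$, yields

$$
|U-U^*|=O(\eta^2),\qquad\int_0^T\sum_yw_yd_y\,dt=O(\eta^2). \tag{12}
$$

**Velocities.** Along the exact flow,

$$\frac d{dt}F_{\beta(t)}(U)=-|m|^2+\mathcal H(w)\frac d{dt}\frac1\beta ,$$

and the last term integrates to $O(\eta^4)$.

By Eqs. 10 and 11, the initial value of $F_\beta(U)$ is at most $\eta^2\varphi(0)+O(\eta^4)$. Its final value is at least $\langle U(T),m^*(T)\rangle$. Since $|m^*|=O(\eta)$, Eqs. 10 and 12 show that this inner product is $\eta^2\varphi(T)+O(\eta^3)$. Hence

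$$
\int_0^T|m|^2\,dt\le\eta^2\int_0^T|G|^2\,dt+O(\eta^3)=\int_0^T|m^*|^2\,dt+O(\eta^3).
$$

On each of the finitely many pieces, $m^*$ is constant, and Eqs. 9 and 12 give $\int(m-m^*)\,dt=O(\eta^2)$. Therefore $\int_0^T\langle m-m^*,m^*\rangle\,dt=O(\eta^3)$. Expanding the square, we conclude that

$$
\int_0^T|m-m^*|^2\,dt=O(\eta^3). \tag{13}
$$

### D.4 Reading off the leader

For each $l$, choose a closed interval $I_l\subset[0,T]$ of positive length that contains the time at which $s=s_l$. Choose these intervals disjoint, independent of $\eta$, and so short that $B_{c_l}$ is the unique largest output throughout $I_l$.

By Eqs. 12 and 13, there is a time $t_l\in I_l$ at which

$$\sum_yw_yd_y+\eta^{-2}|m-m^*|^2=O(\eta).$$

At that time we can read off the weights.

1. The mirror images, and the display images other than $y_{c_l}$, have gaps bounded away from zero on $I_l$. Their total weight is $O(\eta)$.
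2. The first coordinate of $m$ is $o(1)$, so the display and control groups each have total weight $1/2+o(1)$. Thus $w_{c_l}=1/2+o(1)$.
3. The middle block of $m$ gives $\sum_jw_{y_j}g_j=G+o(1)$. Taking the $k$th coordinate, the control images of level $k$ have total weight at most $0.26+0.01+o(1)$.

For small enough $\eta$, we have $w_{c_l}>\theta$ and every other weight is below $1/3$. The times $\rho_l=R-rt_l$ are positive and increase with $l$.

Continuing the solution back to $\rho=0$ produces a seed $v_0$ with the required trajectory. The argument so far works unchanged without the mirror images, which proves the last sentence of Theorem 4.

### D.5 Prescribing the seed

With the mirror images present, $\langle v,m\rangle$ is a positive multiple of

$$\sum_j\langle v,y_j\rangle\sinh(\rho\langle v,y_j\rangle)\ge0 .$$

So $|v_\rho|$ is nondecreasing in $\rho$. For small $\eta$,

$$|v_0|\le|v_R|=r|U^*(0)|\le2r=|z| .$$

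Both the training set and $v_0$ lie in $\mathbb R^{n+3}\subset\mathbb R^D$, and $D\ge n+4$. Adding to the seed a vector orthogonal to this subspace does not change any weight. We can therefore give the seed norm exactly $|z|$. An orthogonal map, applied to both the seed and the training set, then takes the seed to $z$. This completes the proof of Theorem 4. ∎
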